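# Robust Model Selection of Gaussian Graphical Models Is Doubly Exponential in the Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the samples of a Gaussian graphical model carry independent noise of unknown variances, different graphs can explain the same data. Zahin, Anguluri, Sankar, Kosut and Dasarathy proposed to recover the graph up to its articulated set tree, which records how its blocks (biconnected components) are joined. Their sample bound assumes faithfulness margins and can be exponential in the diameter, and they left its improvement open.

In this paper, we determine the sample complexity when identifiability replaces the margins. We consider models on $p$ vertices with bounded degree, spectrum and noise, with edge weights bounded away from zero, and with blocks of at most $b$ vertices. The worst-case sample complexity over identifiable families of such graphs is $2^{2^{\Theta(b)}}\log p$. The diameter therefore plays no role, but a single large block can force $2^{2^{\Omega(p)}}$ samples. The lower bound holds for attractive, diagonally dominant models on graphs that are exactly identifiable for every value of their parameters. With known noise variances, the same models need only $O(\log p)$ samples.

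## 1 Introduction

Gaussian graphical models describe the conditional independences of a random vector through the zeros of its precision matrix [11]. Learning the graph from clean samples is well understood. If the degree is bounded and no edge is weak, $O(\log p)$ samples suffice for any graph on $p$ vertices [14].

Measurements are rarely clean. In *robust model selection*, each coordinate is observed after adding independent Gaussian noise of unknown variance. Katiyar, Hoffmann and Caramanis [9] showed that a tree is then determined only up to exchanging leaves with their neighbors.

Zahin et al. [20] considered general graphs, with the aim of recovering the arrangement of the blocks up to the same exchanges. Up to a logarithmic factor, their sample bound is $\rho_{\min}^{-2}\epsilon_d^{-2}\log p$. Here $\epsilon_d$ is an assumed faithfulness margin, and $\rho_{\min}$ is the smallest correlation between any two vertices. Since $\rho_{\min}$ can decay exponentially in the diameter, the bound can be exponential in $p$. They expected that this dependence could be improved.

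Two questions follow. Is the diameter a real obstacle? And how many samples are needed if we assume no margin, only that infinitely many samples would suffice? We answer both.

- We construct graphs of degree 45 that, for **every** choice of parameters, are exactly identifiable among all graphs of degree at most 45 (Theorem 2.2).
- We show that learning even the blocks of these graphs takes $2^{2^{\Omega(b)}}\log p$ samples, where $b$ bounds the block size (Theorem 4.1). No parameter of the models is small. Instead, the zero pattern of the precision matrix carries out repeated squaring.
- We show that two models that nearly agree in their observations are close to two models, on the same graphs, that agree exactly. The bound depends on $b$ but not on $p$ (Theorem 3.2).
- We deduce that $2^{2^{O(b)}}\log p$ samples suffice for every identifiable family, with no margin and no dependence on $\rho_{\min}$ (Theorem 4.2).

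### 1.1 Related Work

Noise of known covariance is treated in [3, 13]. For unknown noise, identifiability of trees is studied in [4, 9, 10]. For Ising trees, [10, 19] give upper bounds of order $\log p$ that do not involve the diameter, and [17, 19] give lower bounds of order $\log p$. Beyond trees, the closest work is [20]. Leonelli [12] describes the edges created by perturbing variances. We know of no earlier lower bound for an identifiable class in this problem that exceeds order $\log p$ when the degree, edge strength and noise level are fixed.

Other identifiable problems are known to be unstable. Gaussian mixtures can require exponentially many samples in the number of components [16], and causal identification can have superpolynomial condition number [18]. Belkin and Sinha [1] used real algebraic geometry to turn identifiability into sample bounds.

Several of our tools are borrowed.

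- Repeated squaring is the standard source of doubly exponential gaps; see [8, Example 13].
- Encoding arithmetic by incidences goes back to von Staudt and Mnëv [15]. Boege [2] applied it to Gaussian conditional independence.
- The small-support argument in Lemma D.2 is analogous to arguments for graph states without short cycles [21].
- Our upper bound uses the separation bound of Jeronimo, Perrucci and Tsigaridas [8]. Applied directly, it gives a bound doubly exponential in $p$, and our work lies in applying it one block at a time. The cases that arise at cut vertices mirror the stars and cliques of Cunningham's split decomposition [5].

## 2 Preliminaries and Problem Statement

**Graph theory.** The graphs to be learned are connected and have vertex set $V$, with $|V|=p\ge2$. A *block* is the vertex set of a biconnected component or of a bridge. It is *non-trivial* if it has at least three vertices. A *cut vertex* is one that lies in several blocks. We write $N[v]$ for the set consisting of $v$ and its neighbors.

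Following [20], $[G]$ is the class of graphs that have the same articulated set tree as $G$, after some leaves of $G$ are exchanged with their neighbors. We need only one consequence of this definition: if $G$ has no leaves, then every graph in $[G]$ has the same non-trivial blocks as $G$.

**Gaussian graphical models.** Let $\mathbf X\sim\mathcal N(0,K^{-1})$, where $K$ is positive definite. The *graph of* $K$ has an edge $ij$ exactly when $i\neq j$ and $K_{ij}\ne0$. We call $K$ *attractive* if its off-diagonal entries are non-positive. Attractive models are faithful to their graphs [7].

We write $\|\cdot\|$ for the Euclidean and operator norms. For $\kappa\ge1$, let $\mathcal K_\kappa(G)$ be the set of matrices with graph $G$, eigenvalues in $[1/\kappa,\kappa]$, and $|K_{ij}|\ge1/\kappa$ on every edge.

### 2.1 The Robust Model Selection Problem

We observe $n$ independent samples from $\mathcal N(0,\Sigma^o)$, where $\Sigma^o=K^{-1}+D$ and $D$ is an unknown non-negative diagonal matrix. The pair $(K,D)$ is a *$\kappa$-regular model on $G$* if $K\in\mathcal K_\kappa(G)$ and $\|D\|\le\kappa$.

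**Definition 2.1 (Confusable matrices, Identifiable families).** Positive definite matrices $K$ and $K'$ are *confusable* if $K^{-1}-K'^{-1}$ is diagonal. A family $\mathcal G$ of graphs on $V$ is *identifiable* if $H\in[G]$ whenever $G,H\in\mathcal G$ are the graphs of confusable matrices.

Two matrices are confusable exactly when they give the same observed law under some choice of the two noises. Trees form an identifiable family [9, Theorem 2]. The family of all connected graphs does not, because noise on the middle vertex of a three-vertex path produces a triangle.

Fix $d$ and $\kappa$. Let $n(\mathcal G,\tau)$ be the least $n$ for which some estimator returns a member of $[G]$ with probability at least $1-\tau$, under every $\kappa$-regular model on every $G\in\mathcal G$. Let $n^*(p,b,\tau)$ be the maximum of $n(\mathcal G,\tau)$ over identifiable families whose graphs have at most $p$ vertices, degree at most $d$, and blocks of at most $b$ vertices.

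### 2.2 An Identifiability Result

Our hard instances satisfy a much stronger property than Definition 2.1.

**Theorem 2.2 (Identifiability).** *There is an absolute constant $C_0$ such that, for all $m\ge2$ and $r\ge1$, the graphs $G_0,\dots,G_r$ of Appendix A have the following properties.*

1. *They are connected, have maximum degree 45, and share a vertex set of size at most $C_0mr$. Their blocks have at most $C_0m$ vertices.*
2. *The classes $[G_0],\dots,[G_r]$ are pairwise disjoint.*
3. *Let $K$ be any positive definite matrix with graph $G_a$. If $K'$ is confusable with $K$ and its graph has degree at most 45, then $K'=K$.*

The proof is in Appendix D. By part 3, the population covariance of any model on $G_a$ determines the graph, the precision matrix and the noise, given only the degree bound.

### 2.3 The Estimator

Let $\widehat\Sigma^o$ be the sample covariance. Given $\mathcal G$ and $\kappa$, the *minimum distance estimator* returns the graph $\widehat G$ of a minimizer of

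$$\max_{i\ne j}\big|(K'^{-1})_{ij}-\widehat\Sigma^o_{ij}\big|\qquad\text{over } K'\in\bigcup_{H\in\mathcal G}\mathcal K_\kappa(H).$$

A minimizer exists by compactness. The estimator does not need to know $b$. We make no claim about its running time.

## 3 Analysis in the Population Setting

Although the graphs of Theorem 2.2 are never confusable, they come very close to it.

**Theorem 3.1.** *Let $0<\theta\le1/20$. There are models $(K^a,D^a)$ on $G_a$, for $0\le a\le r$, with the following properties. Each $K^a$ is attractive and diagonally dominant, has eigenvalues in $[1/2,2]$, and has edge weights of magnitude at least $\theta/180^2$. All noise variances are at most $6\theta$. The observed laws satisfy*

$$\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_0)\le2^{-2^m}.$$

**Proof Outline.** Suppose that we add variance on an independent set $S$. An entry of $K$ between two vertices outside $S$ then changes by a weighted inner product of their rows, restricted to $S$. Keeping a non-edge therefore imposes an orthogonality relation. We arrange these relations to say

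$$x_1=\tfrac12,\qquad 1-x_{k+1}=(1-x_k)^2,\qquad x_m=1.$$

This system has no solution, which gives Theorem 2.2. However, the numbers $x_k=1-2^{-2^{k-1}}$ all lie in $[1/2,1]$ and miss only the last equation, by a doubly exponentially small amount. The details are in Appendix C.1.

The next theorem shows that no pair of graphs behaves substantially worse.

**Theorem 3.2.** *For all $d$ and $\kappa$ there is a constant $C$ with the following property. Let $G$ and $H$ be connected graphs on $V$ of degree at most $d$, and let the blocks of $G$ have at most $b$ vertices. Let $K\in\mathcal K_\kappa(G)$, $K'\in\mathcal K_\kappa(H)$ and $0<\eta\le1/2$. Suppose that*

$$\max_{i\ne j}\big|(K^{-1}-K'^{-1})_{ij}\big|\le\epsilon\triangleq\eta^{2^{Cb}}.$$

*Then there are confusable matrices $\widetilde K$ and $\widetilde K'$, with graphs $G$ and $H$, such that $\|\widetilde K-K\|\le\eta$ and $\|\widetilde K'-K'\|\le\eta$.*

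**Proof Outline.** The proof, in Appendix B, has three steps.

- Seen from one block, the rest of the graph acts as an effective noise on the cut vertices. This gives a polynomial system in $O(b)$ unknowns that is satisfied approximately.
- By [8], each such system has an exact solution nearby.
- Cut vertices fall into three types. At each type, the exact solutions of adjacent blocks can be matched by a local correction, so errors do not accumulate along the graph.

## 4 Analysis in the Finite Sample Setting

**Theorem 4.1 (Lower bound).** *Let $0<\tau\le1/4$. Suppose that, for every $a$, an estimator returns a member of $[G_a]$ with probability at least $1-\tau$ under the model $(K^a,D^a)$ of Theorem 3.1. Then*

$$n\ge\tfrac14\,2^{2^m}\log(r/\tau).$$

**Theorem 4.2 (Upper bound).** *For all $d$ and $\kappa$ there is a constant $C$ with the following property. Let $\mathcal G$ be a family of connected graphs of degree at most $d$. Let $(K,D)$ be a $\kappa$-regular model on a graph $G\in\mathcal G$ whose blocks have at most $b$ vertices. Let $0<\eta\le1/2$ and $0<\tau\le1/4$, and suppose that*

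$$n\ge\eta^{-2^{Cb}}\log(p/\tau).$$

*Then, with probability at least $1-\tau$, some matrix with graph $\widehat G$ is confusable with a matrix that has graph $G$ and lies within $\eta$ of $K$. If $\mathcal G$ is identifiable, then $\widehat G\in[G]$ on this event.*

Together, these give our main result. All three statements are proved in Appendix C.

**Theorem 4.3.** *Fix $d\ge45$ and $\kappa\ge10^6$. There are constants $c,C,b_0>0$ such that, for all $b_0\le b\le p$ and $0<\tau\le1/4$,*

$$2^{2^{cb}}\log(p/\tau)\ \le\ n^*(p,b,\tau)\ \le\ 2^{2^{Cb}}\log(p/\tau).$$

**Remark 4.4.** For identifiable families with bounded blocks, $O(\log p)$ samples suffice even when $\rho_{\min}$ is exponentially small in $p$.

In the other direction, take $r=1$ and $\theta=1/20$. The series $K^{-1}=\frac12\sum_{j\ge0}(I-K/2)^j$ has non-negative terms, so our two models have $\rho_{\min}\ge e^{-O(p)}$. Hence, without a margin, no bound polynomial in $p$ and $1/\rho_{\min}$ can hold. This does not contradict the bound in [20], which assumes margins. It shows that those margins cannot be replaced by identifiability, even when combined with strong edges and good conditioning.

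**Remark 4.5.** The cost comes entirely from not knowing $D$. If $D$ is known, the estimator can fit the diagonal of $K^{-1}$ too. The identity $K-K'=K(K'^{-1}-K^{-1})K'$ then shows that constant entrywise accuracy recovers the graph. So $O(\log(p/\tau))$ samples suffice for every $b$.

## 5 Conclusion and Future Directions

**Conclusion.** For identifiable families of regular models, the worst-case cost of robust model selection is governed by the largest block. It is doubly exponential in the size of that block and logarithmic in the number of vertices.

**Future Directions.** We have not optimized our constants, and the least degree that allows doubly exponential growth remains open. It would also be useful to know which identifiable families with bounded blocks can be learned from $O(\log p)$ samples in polynomial time. Finally, our hard parameters are carefully tuned, and randomly perturbed parameters may behave much better.

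## References

[1] M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

[2] T. Boege. *The Gaussian conditional independence inference problem*. PhD thesis, Otto-von-Guericke-Universität Magdeburg, 2022.

[3] M. Byrd, L. Nghiem, and M. McGee. Bayesian regularization of Gaussian graphical models with measurement error. arXiv:1907.02241, 2019.

[4] M. Casanellas, M. Garrote-López, and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.

[5] W. H. Cunningham. Decomposition of directed graphs. *SIAM J. Algebraic Discrete Methods*, 3, 1982.

[6] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12, 1963.

[7] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik. Total positivity in Markov structures. *Annals of Statistics*, 45, 2017.

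[8] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optimization*, 23, 2013. Numbering as in arXiv:1112.0544.

[9] A. Katiyar, J. Hoffmann, and C. Caramanis. Robust estimation of tree structured Gaussian graphical models. *ICML*, 2019.

[10] A. Katiyar, V. Shah, and C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.

[11] S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

[12] M. Leonelli. Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982, 2026.

[13] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with non-convexity. *NeurIPS*, 2011.

[14] S. Misra, M. Vuffray, and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

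[15] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 1988.

[16] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[17] K. E. Nikolakakis, D. S. Kalogerias, and A. D. Sarwate. Learning tree structures from noisy data. *AISTATS*, 2019.

[18] L. J. Schulman and P. Srivastava. Stability of causal inference. *UAI*, 2016.

[19] A. Tandon, A. H. J. Yuan, and V. Y. F. Tan. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917, 2021.

[20] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.

[21] B. Zeng, H. Chung, A. W. Cross, and I. L. Chuang. Local unitary versus local Clifford equivalence of stabilizer and graph states. *Physical Review A*, 75, 2007.

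# Appendix

## A Details of the Construction

Each graph consists of $r$ copies of a *unit*, which we build in four steps. Put $x_k=1-2^{-2^{k-1}}$, so that $x_1=1/2$ and $x_{k+1}=2x_k-x_k^2$.

**Stages.** Start with vertices $s_1,\dots,s_{2m+2}$, called *columns*. For $1\le k\le m$, stage $k$ uses the four columns $s_{2k-1},s_{2k},s_{2k+1},s_{2k+2}$. It has its own *point* vertices $P_i$ and *form* vertices $F_i$, listed below.

Each point or form carries a vector indexed by the four columns, with $x=x_k$. It is joined to the columns where this vector is nonzero, and the entry is the *weight* of that edge. The vertices $P_6$, $P_7$ and $F_8$ occur only in stage 1.

| Point | Vector |
|---|---|
| $P_1$ | $(1,1,0,0)$ |
| $P_2$ | $(1,1,1,x)$ |
| $P_3$ | $(1,x,x,x)$ |
| $P_4$ | $(1,x,1,x)$ |
| $P_5$ | $(1,x,1,2x-x^2)$ |
| $P_6$ | $(1,x,0,0)$ |
| $P_7$ | $(0,x,1,0)$ |

| Form | Vector | Tied to |
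|---|---|---|
| $F_1$ | $(1,1,0,0)$ | $P_1,P_2$, and $P_3$ of the previous stage |
| $F_2$ | $(x,1,0,0)$ | $P_3,P_4,P_5,P_6$, and $P_5$ of the previous stage |
| $F_3$ | $(0,1,1,0)$ | $P_2,P_3$ |
| $F_4$ | $(0,1,x,0)$ | $P_4,P_5,P_7$ |
| $F_5$ | $(x,0,0,1)$ | $P_2,P_3,P_4$ |
| $F_6$ | $(0,0,x,1)$ | $P_2,P_4$ |
| $F_7$ | $(x,x,x,1)$ | $P_1,P_2,P_3,P_5$ |
| $F_8$ | $(x,1,x,0)$ | $P_2,P_6,P_7$ |

A *tie* is a designated pair of vertices. It is **not** an edge. Ties to vertices that do not exist are omitted. We also add a *closing tie* between $F_1$ and $P_3$ of stage $m$.

Extend all vectors by zero to the other columns. The tables give

$$\sum_j(-1)^jF(s_j)P(s_j)=\begin{cases}-(1-x_m)&\text{for the closing tie},\\0&\text{for every other tie }\{F,P\}.\end{cases}\tag{1}$$

The tie $\{F_8,P_2\}$ uses $x_1=1/2$, and the tie from $F_2$ to the previous stage uses the recursion for $x_k$. All other cases of the second line hold identically in $x$.

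**Switch.** Add vertices $t_1,t_2,t_3,s_0,z$. Join each $t_i$ to $s_0$ and $s_1$, and join $s_0$ to $z$. The unit is now *off*. Turning it *on* means adding the edges $zt_1,zt_2,zt_3$.

**Helpers.** Call the points, the forms and $t_1,t_2,t_3$ *rows*. Consider each pair of rows that has a common neighbor among the columns, is not a tie, and is not contained in $\{t_1,t_2,t_3\}$. For this pair, add a *helper* vertex adjacent to exactly these two rows.

The columns, the helpers and $s_0$ are the *free* vertices. They form an independent set. A point or form shares columns with at most $38$ other rows, so it now has degree at most $42$. All other degrees are at most $27$.

**Pads.** Fix a connected 45-regular graph of girth at least 7, which exists by [6]. Take 22 copies, subdivide one edge in each, and merge the 22 new vertices into a root of degree 44. Call the result a *pad*. To attach a pad to a vertex, we join that vertex to the root of a fresh copy.

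With the unit off, attach pads until every point and form has degree 45 and every $t_i$ has degree 44. Also attach two pads to $z$. Then:

- every pad vertex has degree 45 and lies on no cycle of length at most 6;
- every vertex that is not free has at least two pad vertices as neighbors.

Finally, take $r$ units and join their vertices $z$ in a path. In $G_0$ all units are off. In $G_a$, for $a\ge1$, only unit $a$ is on. Every edge of $G_0$ that is not weighted by the tables gets weight 1. We write $S$ for the set of all free vertices.

We will use one formula in both Appendix C and Appendix D. Let $K$ be positive definite with graph $G_a$, and let $\Delta$ be a diagonal matrix supported on $S$. Since $K_{SS}$ is diagonal, $\det(I+\Delta K)=\prod_{s\in S}(1+\Delta_sK_{ss})$. When this is nonzero, the Woodbury identity gives

$$(K^{-1}+\Delta)^{-1}=K-\sum_{s\in S}\beta_s\,Ke_se_s^\top K,\qquad\beta_s=\frac{\Delta_s}{1+\Delta_sK_{ss}}.\tag{2}$$

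## B Theory: From Approximate to Exact Confusion

We prove Theorem 3.2. Implicit constants depend only on $d$ and $\kappa$, and $x=\Omega(1)$ means that $|x|$ is bounded below by a positive constant. Put $\eta_1=c_1\eta$ for a sufficiently small constant $c_1$. By taking $C$ large, we may assume that $\epsilon\le\eta_1$. Blocks and cut vertices always refer to $G$.

### B.1 Rank-one cuts

Let $\Sigma=K^{-1}$. Write $K'^{-1}-\Sigma=\Delta+E$, where $\Delta$ is the diagonal part. Then

$$KEK'=K-K'-K\Delta K'.$$

The left side has entries $O(\epsilon)$. The right side has $O(1)$ nonzero entries in each row and column. Hence $\|KEK'\|=O(\epsilon)$, and so $\|E\|=O(\epsilon)$. Define

$$\bar\Sigma=\Sigma+\Delta,\qquad\bar K=\bar\Sigma^{-1},\qquad L=I+\Delta K,\qquad q_v=1-\Delta_v\bar K_{vv}.$$

Then $\bar\Sigma$ is positive definite and $\|\bar K-K'\|=O(\epsilon)$. An off-diagonal entry of $\bar K$ is therefore $\Omega(1)$ on edges of $H$ and $O(\epsilon)$ elsewhere. Also, $L^{-1}=\Sigma\bar K=I-\Delta\bar K$ has norm $O(1)$.

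For a block $B$ and $v\in B$, let $T_v^B$ be the component of $v$ after the edges inside $B$ are deleted from $G$. These sets form the *partition of $V$ at $B$*.

**Lemma B.1.** *Let $T=T_v^B$. If $ij$ and $kl$ are edges of $H$ with $i,k\in T$ and $j,l\notin T$, then so are $il$ and $kj$.*

*Proof.* Every edge of $G$ leaving $T$ contains $v$, so $K_{T,T^c}$ has rank one. For positive definite $M$,

$$(M^{-1})_{T,T^c}=-(M_{TT})^{-1}M_{T,T^c}(M^{-1})_{T^cT^c}.$$

Thus $\Sigma_{T,T^c}=\bar\Sigma_{T,T^c}$ and $\bar K_{T,T^c}$ have rank one. It follows that $\bar K_{il}\bar K_{kj}=\bar K_{ij}\bar K_{kl}=\Omega(1)$. ∎

Let $H_B$ be the graph on $B$ in which $u$ and $v$ are adjacent when $H$ has an edge between $T_u^B$ and $T_v^B$. By Lemma B.1, one vertex of $T_u^B$ is adjacent to all the outside $H$-neighbors of $T_u^B$. Hence $H_B$ has degree at most $d$.

### B.2 The local model of a block

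**Lemma B.2.** *For each block $B$ there are symmetric $B\times B$ matrices $J,W,\delta$ of norm $O(1)$, with $\delta$ diagonal, that have the following properties. Here $q_v^B\triangleq1-\delta_vW_{vv}$.*

- *(a) $J_{uv}=K_{uv}$ for $u\ne v$. If $v$ is not a cut vertex, then $J_{vv}=K_{vv}$ and $\delta_v=\Delta_v$.*
- *(b) $J-W=J\delta W$.*
- *(c) $W_{uv}=O(\epsilon)$ when $u\neq v$ are not adjacent in $H_B$.*
- *(d) $\delta_vq_v^B=\Delta_vq_v$.*
- *(e) If $y\in\mathbb R^V$ and $Ly$ vanishes on $T_v^B$, then $((I+\delta J)y_B)_v=0$.*

*Proof.* Put $J=(\Sigma_{BB})^{-1}$, $\Phi=\Sigma_{V,B}J$ and $W=\Phi^\top\bar K\Phi$. Since $\Phi_{BB}=I$, the singular values of $\Phi$ lie in $[1,\kappa^2]$. So $W$ and $W^{-1}$ have norm $O(1)$.

The matrix $K_{B^cB^c}$ is block diagonal with respect to the partition at $B$, and the only neighbor of $T_v^B\setminus\{v\}$ in $B$ is $v$. The Schur complement formulas therefore give three facts:

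- the claims about $J$ in (a) hold;
- column $v$ of $\Phi$ is supported on $T_v^B$;
- $\Sigma-\Phi\Sigma_{BB}\Phi^\top$ is block diagonal.

The second fact and $\|\bar K-K'\|=O(\epsilon)$ give (c).

Let $R$ be the off-diagonal part of $\Sigma_{BB}$, and let $\Lambda$ be the block diagonal part of $\bar\Sigma$. Then $\bar\Sigma=\Lambda+\Phi R\Phi^\top$, and $Q=\Phi^\top\Lambda^{-1}\Phi$ is diagonal and positive definite. We have

$$\bar\Sigma\,\Lambda^{-1}\Phi Q^{-1}=\Phi(Q^{-1}+R).$$

Multiplying on the left by $\Phi^\top\bar K$ gives $W^{-1}=Q^{-1}+R$. So $\delta\triangleq W^{-1}-J^{-1}$ is diagonal, and (b) follows. If $T_v^B=\{v\}$, then $Q_{vv}=1/\bar\Sigma_{vv}$, which completes (a).

The same display gives $\Phi^\top\bar K=WQ^{-1}\Phi^\top\Lambda^{-1}$. Since $y=\Sigma\bar KLy$, we have $Jy_B=\Phi^\top\bar KLy$. Therefore

$$(I+\delta J)y_B=W^{-1}Jy_B=Q^{-1}\Phi^\top\Lambda^{-1}Ly.$$

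Row $v$ of $Q^{-1}\Phi^\top\Lambda^{-1}$ is supported on $T_v^B$, which proves (e).

Finally, $\Sigma-\Sigma\bar K\Sigma=\Delta-\Delta\bar K\Delta$. The $B\times B$ submatrix of the left side is $\Sigma_{BB}-\Sigma_{BB}W\Sigma_{BB}=\delta-\delta W\delta$. Comparing diagonals gives (d). ∎

We record some algebraic consequences of (a), (b) and (e). Define

$$f_v^B(y)=\sum_{u\in B\setminus\{v\}}K_{vu}y_u,\qquad\lambda_v^B=J_{vv}+\frac1{\delta_v},\qquad\mu_v^B=\frac{W_{vv}}{q_v^B}-J_{vv},$$

whenever the denominators are nonzero. Then

$$(Ky)_v=K_{vv}y_v+\sum_{B\ni v}f_v^B(y),\qquad\lambda_v^B+\mu_v^B=\frac1{\delta_vq_v^B}.\tag{3}$$

If $\delta_v\ne0$, the conclusion of (e) is equivalent to

$$f_v^B(y)=-\lambda_v^By_v.\tag{4}$$

By (b), $(I+\delta J)^{-1}=I-\delta W$ and $J(I-\delta W)=W$. Suppose that $Ly$ vanishes *outside* $T_v^B$. Applying (e) at the other vertices of $B$ gives $(I+\delta J)y_B=\alpha e_v$ for some $\alpha=O(\|y\|)$. Hence

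$$y_B=\alpha(I-\delta W)e_v,\qquad Jy_B=\alpha We_v,\qquad y_v=\alpha q_v^B,\tag{5}$$

and, if $q_v^B\ne0$,

$$f_v^B(y)=\mu_v^By_v.\tag{6}$$

### B.3 Three types of cut vertices

Let $v$ be a cut vertex lying in the blocks $B_1,\dots,B_k$. The sets $U_l=V\setminus T_v^{B_l}$ are the components of $G-v$. Together with $\{v\}$, they form the *partition at $v$*. We write $\delta^l,q^l,\lambda^l,\mu^l$ for the quantities of $B_l$ at $v$.

**Lemma B.3.** *After renumbering its blocks, each cut vertex $v$ has one of the following types.*

- *Type I: $\Delta_v=O(\epsilon)$, and $\delta^l=O(\epsilon)$ for all $l$.*
- *Type II: $\Delta_v,\delta^1=\Omega(1)$ and $q^1=O(\epsilon)$. For $l\ge2$, $\delta^l=O(\epsilon)$ and $q^l=\Omega(1)$.*
- *Type III: $\Delta_v$ and all $\delta^l,q^l$ are $\Omega(1)$, and $H$ has an edge between any two parts of the partition at $v$.*

*In types II and III,*

$$K_{vv}+1/\Delta_v=\lambda^1-\sum_{l\ge2}\mu^l.\tag{7}$$

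*Proof.* We first show that, for $i$ and $j$ in different components of $G-v$,

$$q_v\bar K_{ij}=-\Delta_v\bar K_{iv}\bar K_{vj}.\tag{8}$$

Let $U$ be the component of $i$, and let $U'=V\setminus(U\cup\{v\})$. Consider $M=\bar\Sigma-\Delta_ve_ve_v^\top$. On rows $U\cup\{v\}$ and columns $U'\cup\{v\}$ it agrees with $\Sigma$. This submatrix has rank one, because $v$ separates $U$ from $U'$. Deleting row $j$ and column $i$ from $M$ therefore leaves rank at most

$$1+(|U'|-1)+(|U|-1)=p-2.$$

So $(\operatorname{adj}M)_{ij}=0$. The Sherman–Morrison formula, extended by continuity, gives $\operatorname{adj}M=\det(\bar\Sigma)\,(q_v\bar K+\Delta_v\bar Ke_ve_v^\top\bar K)$. This proves (8).

*Case 1: $H$ has no edge between different components.* Since $H$ is connected, $v$ has an $H$-neighbor in every component. Then (8) gives $\Delta_v=O(\epsilon)$. For $y=L^{-1}e_v$ we have $y_v=q_v=1+O(\epsilon)$. So (5) gives $q^l=\Omega(1)$ for all $l$, and (d) gives $\delta^l=O(\epsilon)$. This is type I.

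*Case 2: $H$ has an edge $ij$ between different components.* Then (8) gives $q_v=O(|\Delta_v|)$. Since $q_v+\Delta_v\bar K_{vv}=1$, we get $\Delta_v=\Omega(1)$.

Number the blocks so that $v$ has an $H$-neighbor $w\in U_1$, and put $y=L^{-1}e_w$. Then $y_v=-\Delta_v\bar K_{vw}=\Omega(1)$. Property (e) for $B_1$ reads $y_v=-\delta^1(Jy_{B_1})_v$, so $\delta^1=\Omega(1)$. For $l\ge2$, (5) gives $q^l=\Omega(1)$. Substituting (3), (4) and (6) into $(Ly)_v=0$ and dividing by $\Delta_vy_v$ yields (7).

Suppose that all $H$-neighbors of $v$ lie in $U_1$. Then (8), applied to the edge $ij$, gives $q_v=O(\epsilon)$. By (d), $v$ has type II.

Otherwise, $v$ has $H$-neighbors in two components. Applying (8) to them gives $q_v=\Omega(1)$. By (d), all $\delta^l$ and $q^l$ are $\Omega(1)$. Moreover, (8) now says that two vertices in different components are $H$-adjacent exactly when both are $H$-adjacent to $v$. Some $H$-edge leaves each component, so each contains an $H$-neighbor of $v$. This is type III. ∎

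### B.4 Repairing and gluing the blocks

**Fact 1** ([8, Theorem 1]). *Let $\mathcal C$ be a compact connected component of a subset of $\mathbb R^\nu$, $\nu\ge2$, defined by $k$ polynomial equations and non-strict inequalities. Let $g$ be a polynomial. Suppose that all these polynomials have degree at most an even number $e$ and integer coefficients of magnitude at most $h$. If $\min_{\mathcal C}g\ne0$, then*

$$\big|\min_{\mathcal C}g\big|\ge\big(2^{4-\nu/2}\max\{h,2\nu+2k\}\,e^\nu\big)^{-\nu2^\nu e^\nu}.$$

**Repair.** Fix a block $B$. Take as unknowns:

- a symmetric matrix $\widetilde J$, supported on the diagonal and the edges of $G$ inside $B$;
- a symmetric matrix $\widetilde W$, supported on the diagonal and the edges of $H_B$;
- a diagonal matrix $\widetilde\delta$.

There are $\nu\le(d+3)b$ unknowns. We mark quantities computed from them with a tilde. Impose the equations $\widetilde J-\widetilde W=\widetilde J\widetilde\delta\widetilde W$. Also impose $\widetilde\delta_v=0$ or $\widetilde q_v^B=0$ wherever Lemma B.3 says that the original quantity is $O(\epsilon)$.

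Let $g$ be the sum of the squared residuals of these equations. It has degree at most 6 and integer coefficients of size $b^{O(1)}$. By Lemmas B.2 and B.3, the corresponding entries of $(J,W,\delta)$ form a point with bounded coordinates at which $g=O(b^2\epsilon^2)$.

Let $\mathcal C$ be a closed cube of the grid with spacing $1/\lceil1/\eta_1\rceil$ that contains this point. Fact 1 applies with $e=6$, $k=2\nu$ and $h=(b/\eta_1)^{O(1)}$. So $\min_{\mathcal C}g$ is either zero or at least $\eta^{2^{O(b)}}$. For $C$ large, it must be zero. We obtain an exact solution whose entries are within $O(\eta_1)$ of those of $(J,W,\delta)$.

The equations are invariant under

$$(\widetilde J,\widetilde W,\widetilde\delta)\mapsto(\Gamma\widetilde J\Gamma,\ \Gamma\widetilde W\Gamma,\ \Gamma^{-2}\widetilde\delta)$$

for positive diagonal $\Gamma$. By (d), a choice $\Gamma=I+O(\eta_1)$ ensures that

$$\widetilde\delta_v\widetilde q_v^B=\Delta_vq_v\quad\text{at every cut vertex }v\in B\text{ of type III}.\tag{9}$$

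We do this in every block.

**Gluing.** On each edge of $G$, let $\widetilde K$ equal the corresponding entry of $\widetilde J$ in the block of that edge. Set the other off-diagonal entries to zero. Define the diagonal of $\widetilde K$, and a diagonal matrix $\widetilde\Delta$, as follows.

| Vertex $v$ | $\widetilde K_{vv}$ | $\widetilde\Delta_v$ |
|---|---|---|
| not a cut vertex | $\widetilde J_{vv}$ | $\widetilde\delta_v$ |
| type I | $K_{vv}$ | $0$ |
| type II or III | $\widetilde\lambda^1-\sum_{l\ge2}\widetilde\mu^l-1/\Delta_v$ | $\Delta_v$ |

By Lemma B.3, every entry has moved by $O(\eta_1)$. Since the degree is bounded, $\|\widetilde K-K\|$ and $\|\widetilde\Delta-\Delta\|$ are $O(\eta_1)$. For $c_1$ small, $\widetilde K$ is positive definite, has graph $G$, and lies within $\eta$ of $K$. Likewise,

$$\widetilde K'\triangleq(\widetilde K^{-1}+\widetilde\Delta)^{-1}$$

is positive definite, lies within $\eta$ of $K'$, and is nonzero on every edge of $H$. By construction, $\widetilde K$ and $\widetilde K'$ are confusable. It remains to show that $\widetilde K'$ has no other edges.

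### B.5 The graph of the glued model

Put $\widetilde L=I+\widetilde\Delta\widetilde K$. This matrix is invertible, and $\widetilde K'=\widetilde K\widetilde L^{-1}$.

**Lemma B.4.** *Property (e), and hence (4)–(6), holds for the quantities with tildes.*

*Proof.* We induct on $|T_v^B|$. If $v$ is not a cut vertex, the hypothesis and the conclusion of (e) are the same equation.

Otherwise, let $B=B_l$, and suppose that $\widetilde Ly$ vanishes on $T_v^{B_l}=\{v\}\cup\bigcup_{l'\ne l}U_{l'}$. Each $U_{l'}$ is the union of the smaller sets $T_u^{B_{l'}}$ with $u\ne v$. By induction, (5) and (6) hold at $v$ for every $B_{l'}$ with $l'\ne l$.

In type I, $(\widetilde Ly)_v=0$ gives $y_v=0$. In type II with $l\ne1$, (5) for $B_1$ gives $y_v=\alpha\widetilde q^1=0$. In both cases $\widetilde\delta^l=0$, so $y_v=0$ is the required conclusion.

In the remaining cases,

$$\widetilde K_{vv}+1/\widetilde\Delta_v+\sum_{l'\ne l}\widetilde\mu^{l'}=\widetilde\lambda^l.$$

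For $l=1$, this is the definition of $\widetilde K_{vv}$. In type III it then holds for all $l$, because $\widetilde\lambda^l+\widetilde\mu^l$ does not depend on $l$, by (3) and (9). Hence

$$0=(\widetilde Ly)_v/\widetilde\Delta_v=\widetilde\lambda^ly_v+\widetilde f_v^{B_l}(y),$$

which is (4). ∎

**Lemma B.5.** *Take two parts of the partition at a block or at a cut vertex. If $\widetilde K'$ has a nonzero entry between them, then $H$ has an edge between them.*

*Proof.* We start with an observation. Let $j\notin X\subseteq V$ and $y=\widetilde L^{-1}e_j$, and suppose that

$$\widetilde K_{X,X^c}\,y_{X^c}=0\quad\text{and}\quad\widetilde K_{X^c,X}\,y_X=0.\tag{10}$$

Then $\widetilde L$ annihilates the vector that equals $y$ on $X$ and zero elsewhere. So $y_X=0$, and $\widetilde K'e_j=\widetilde Ky$ vanishes on $X$.

*Partition at a block $B$.* Let $u\neq v$ be non-adjacent in $H_B$, and let $j\in T_u^B$. Apply (5) at $u$. Since $\widetilde W_{vu}=0$, we get $y_v=0$ and $(\widetilde Jy_B)_v=0$, and hence $\widetilde f_v^B(y)=0$. This is (10) for $X=T_v^B$. So $\widetilde K'$ vanishes between $T_u^B$ and $T_v^B$.

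*Partition at a cut vertex $v$.* Type III is covered by Lemma B.3. Otherwise, call $\{v\}$ the central part in type I, and $U_1$ the central part in type II.

Let $j$ lie outside the central part. Then $y_v=0$, as in the proof of Lemma B.4. Let $U_l$ be a non-central component that does not contain $j$. Since $\widetilde\delta^l=0$, we have $\widetilde q^l=1$. So (5) gives $\alpha=0$ and $y_{B_l}=0$. This implies (10) for $X=U_l$.

Thus $\widetilde K'$ vanishes between any two non-central parts. Since $\widetilde K'$ is nonzero on the edges of $H$, no edge of $H$ joins two such parts. As $H$ is connected, it joins each of them to the central part. ∎

*Completing the proof of Theorem 3.2.* Suppose that $\widetilde K'_{ij}\ne0$ with $i\neq j$. Let $i=v_0,B_1,v_1,\dots,B_h,v_h=j$ list the blocks and the connecting cut vertices along a path from $i$ to $j$ in $G$. For $1\le t\le h$, define the increasing sets

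$$X_0=\{i\},\qquad X_{2t-1}=T_{v_{t-1}}^{B_t},\qquad X_{2t}=V\setminus T_{v_t}^{B_t},\qquad X_{2h+1}=V\setminus\{j\}.$$

For each $s\le 2h$, we have $i\in X_s$ and $j\in V\setminus X_{s+1}$. These two sets are either complementary or two parts of one of our partitions. By connectivity or by Lemma B.5, $H$ has an edge between them.

The case $s=0$ shows that $i$ has an $H$-neighbor outside $X_1$. Suppose that it has one outside $X_s$, where $1\le s\le2h$. Choose an $H$-edge $kl$ with $k\in X_s$ and $l\notin X_{s+1}$. Lemma B.1, applied to the cut $(X_s,X_s^c)$, shows that $il$ is an edge of $H$.

By induction, $i$ has an $H$-neighbor outside $X_{2h+1}$, which must be $j$. Hence $\widetilde K'$ has graph $H$. ∎

## C Sample Complexity Results

### C.1 Proof of Theorem 3.1

Let $A$ be the weighted adjacency matrix of $G_0$. Its nonzero entries lie in $[1/2,1]$. Put

$$\gamma=1/180,\qquad K^0=I-\gamma A,\qquad D^0=3\theta I.$$

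Fix $a\ge1$. In unit $a$, set $\beta_{s_j}=(-1)^j\theta$ for $0\le j\le2m+2$. For the helper $s$ of a pair of rows $\{i,i'\}$ in that unit, set

$$\beta_s=-\sum_j\beta_{s_j}A_{is_j}A_{i's_j}.$$

This sum has at most two terms of each sign, so $|\beta_s|\le2\theta$. In the other units, set $\beta=0$.

Let $\Delta_s=\beta_s/(1-\beta_s)$, so that $|\Delta_s|\le3\theta$, and let $\bar K=((K^0)^{-1}+\Delta)^{-1}$. By (2), row $s\in S$ of $\bar K$ is $1-\beta_s$ times row $s$ of $K^0$. For $i,i'\notin S$,

$$\bar K_{ii'}=K^0_{ii'}-\gamma^2\sum_{s\in S}\beta_sA_{is}A_{i's}.$$

For distinct $i,i'$ with a common free neighbor in unit $a$, the sum takes the following values.

| Pair | Value of the sum |
|---|---|
| a pair with a helper | $0$, by the choice of $\beta_s$ |
| a tie other than the closing tie | $0$, by (1) |
| two of $t_1,t_2,t_3$ | $\beta_{s_0}+\beta_{s_1}=0$ |
| $z$ and one of $t_1,t_2,t_3$ | $\theta$ |
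| the closing tie | $-\theta(1-x_m)$, by (1) |

So the graph of $\bar K$ is $G_a$ with one extra edge, at the closing tie. Obtain $K^a$ by setting this symmetric pair of entries to zero, and put $D^a=3\theta I-\Delta$.

The diagonal entries of $K^a$ lie in $[0.9,1.1]$. Its edge entries are negative, with magnitudes in $[\gamma^2\theta,1.1\gamma]$. In $K^0$, $K^a$ and $\bar K$, the absolute off-diagonal row sums are below $0.3$. So all three matrices are diagonally dominant, with eigenvalues in $[1/2,2]$. The entries of $D^a$ lie in $[0,6\theta]$.

Finally, $\Sigma_a^o-\Sigma_0^o=(K^a)^{-1}-\bar K^{-1}$. Let $\omega_1,\dots,\omega_p$ be the eigenvalues of $(\Sigma_0^o)^{-1/2}(\Sigma_a^o-\Sigma_0^o)(\Sigma_0^o)^{-1/2}$. Then

$$\Big(\sum_i\omega_i^2\Big)^{1/2}\le8\|K^a-\bar K\|_F=8\sqrt2\,\gamma^2\theta(1-x_m)\le1-x_m\le\tfrac12.$$

Therefore

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)=\tfrac12\sum_i\big(\omega_i-\log(1+\omega_i)\big)\le\sum_i\omega_i^2\le2^{-2^m}.\qquad∎$$

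### C.2 Proof of Theorem 4.1

Let $\mathcal E_a$ be the event that the output lies in $[G_a]$. These events are disjoint by Theorem 2.2. So some $a\ge1$ satisfies $\mathbb P_0^{\otimes n}(\mathcal E_a)\le\tau/r$, while $\mathbb P_a^{\otimes n}(\mathcal E_a)\ge3/4$. The data processing inequality gives

$$n\,2^{-2^m}\ge\mathrm{KL}(\mathbb P_a^{\otimes n}\|\mathbb P_0^{\otimes n})\ge\tfrac34\log(r/\tau)-\log2\ge\tfrac14\log(r/\tau),$$

where the last step uses $r/\tau\ge4$. ∎

### C.3 Proof of Theorem 4.2

Let $\epsilon$ be as in Theorem 3.2. The observed variances are at most $2\kappa$. By Bernstein's inequality and a union bound, $O(\epsilon^{-2}\log(p/\tau))$ samples ensure that $\max_{i,j}|\widehat\Sigma^o_{ij}-\Sigma^o_{ij}|\le\epsilon/2$ with probability at least $1-\tau$.

On this event, $K$ has objective value at most $\epsilon/2$, and hence so does the minimizer $K'$. The off-diagonal entries of $K^{-1}-K'^{-1}$ then have magnitude at most $\epsilon$, and Theorem 3.2 applies. Enlarging $C$ gives the stated sample size. ∎

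### C.4 Proof of Theorem 4.3

For the upper bound, take $\eta=1/2$ in Theorem 4.2.

For the lower bound, take $m=\lfloor b/C_0\rfloor$, $r=\lfloor p/b\rfloor$ and $\theta=1/20$. By Theorem 2.2, the family $\{G_0,\dots,G_r\}$ is identifiable and meets the size constraints. The models of Theorem 3.1 are $10^6$-regular. Since $p\le2br$,

$$\log(p/\tau)\le(1+\log 2b)\log(r/\tau).$$

Theorem 4.1 now gives the claim with $c=1/(2C_0)$, once $b_0$ is large enough. ∎

## D Identifiability Result

We first show that the ties cannot all hold at once.

**Lemma D.1.** *Replace the vectors of the points and forms of a unit by arbitrary real vectors with exactly the same supports. Suppose that real numbers $\beta_{s_1},\dots,\beta_{s_{2m+2}}$ satisfy*

$$\sum_j\beta_{s_j}F(s_j)P(s_j)=0$$

*for every tie $\{F,P\}$, including the closing tie. Then all $\beta_{s_j}$ are zero.*

*Proof.* The ties of $P_2$ to $F_1$, $F_3$ and $F_6$ show that $\beta$ vanishes on all or none of the columns of a stage. Consecutive stages overlap, so the same holds for the whole unit. Suppose that $\beta$ vanishes nowhere. Then a form supported on two columns forces the points tied to it to be proportional on those columns.

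The hypothesis is preserved if we rescale a point. It is also preserved if we rescale one coordinate of all points and compensate in $\beta$. Neither operation changes

$$\xi_k=\frac{P_3(s_{2k})/P_3(s_{2k-1})}{P_2(s_{2k})/P_2(s_{2k-1})},$$

where the points are those of stage $k$.

Fix $k$ and write $\xi=\xi_k$. Normalize so that $P_2=(1,1,1,1)$ and $P_1,P_3,P_4,P_5$ have first coordinate 1. Then:

- $F_1$ gives $P_1=(1,1,0,0)$;
- $F_3$ and $F_5$ give $P_3=(1,\xi,\xi,1)$;
- $F_2$, $F_5$ and $F_6$ give $P_4=(1,\xi,1,1)$;
- $F_2$ and $F_4$ give $P_5=(1,\xi,1,\omega)$ for some $\omega$.

If $\xi\ne1$, then $P_1,P_2,P_3$ span the hyperplane $y_1-y_2+y_3-y_4=0$. The ties of $F_7$ put $P_5$ in this hyperplane, so $\omega=2-\xi$. For $k<m$, the ties to the next stage then give

$$\xi_{k+1}=\frac{2-\xi}{1/\xi}=2\xi_k-\xi_k^2.$$

In stage 1, $P_6$ and $P_7$ are proportional to $(1,\xi,0,0)$ and $(0,\xi,1,0)$. The ties of $F_8$ put $(1,1,1)$ in the span of $(1,\xi,0)$ and $(0,\xi,1)$, so $\xi_1=1/2$.

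By induction, $\xi_k=x_k\ne1$ for all $k$. But the closing tie forces $\xi_m=1$, a contradiction. ∎

Now let $K$ and $K'$ be as in part 3 of Theorem 2.2, and put $\Delta=K'^{-1}-K^{-1}$.

**Lemma D.2.** *The diagonal matrix $\Delta$ is supported on $S$.*

*Proof.* Let $M=K^{-1}K'=I-\Delta K'$, and consider a column $y=Me_j$. Both $y$ and $Ky=K'e_j$ are supported on $j$ and its neighbors in the graph of $K'$. So the set $X=\operatorname{supp}y\cup\operatorname{supp}Ky$ has at most 46 elements. It has the following property.

> (∗) If $y_u\ne0$ and $w$ is a neighbor of $u$ in $G_a$, then $X$ meets $N[w]\setminus\{u\}$.

Indeed, otherwise $(Ky)_w=K_{wu}y_u\ne0$, which puts $w$ in $X$.

Suppose that $y_u\ne0$ for a pad vertex $u$. The 45 neighbors of $u$ are at pairwise distance at least 5 in $G_a-u$. By (∗), $X\setminus\{u\}$ consists of exactly one vertex from each of the 45 disjoint sets $N[w]\setminus\{u\}$.

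We claim that $y$ is supported on $u$ alone. Otherwise, $y_{u'}\ne0$ for some $u'\in N[w]\setminus\{u\}$, where $w$ is a neighbor of $u$. The graph has no leaves and no triangle through $u$, so $u'$ has a neighbor $w'\notin\{u,w\}$. This $w'$ is within distance 2 of $w$ in $G_a-u$, so it is not adjacent to $u$.

By (∗), $X$ contains a vertex $u''\in N[w']\setminus\{u'\}$. Then $u''\ne u$, and $u''$ is within distance 3 of $w$ in $G_a-u$. It cannot lie in $N[w_2]$ for another neighbor $w_2$ of $u$, since $w_2$ is at distance at least 5 from $w$. It cannot lie in $N[w]$ either, since $u''\ne u'$. This contradiction proves the claim.

Since $M$ is invertible, each pad vertex $u$ lies in the support of some column $j(u)$. That column equals $\alpha e_u$ with $\alpha\ne0$, so the map $u\mapsto j(u)$ is injective. For a neighbor $i\ne j(u)$ of $u$,

$$0=M_{i,j(u)}=-\Delta_iK'_{i,j(u)}=-\Delta_i\,\alpha K_{iu}.$$

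Hence $\Delta_i=0$. Every vertex outside $S$ has two pad vertices as neighbors, and this argument applies to at least one of them. ∎

*Proof of Theorem 2.2.* A unit has $O(m)$ vertices, including its pads, and the edges between units are bridges. Together with the degree counts in Appendix A, this gives part 1.

When a unit is off, every edge at its vertex $z$ is a bridge. When it is on, $z$ lies in a triangle. So $G_0,\dots,G_r$ have pairwise different collections of non-trivial blocks. None of them has a leaf, and part 2 follows.

For part 3, Lemma D.2 shows that $K'$ is given by (2). Every edge at a free vertex $s$ survives in $K'$, because $K'_{si}=K_{si}/(1+\Delta_sK_{ss})$. Every edge at a pad vertex survives too, because pad vertices have no free neighbors. Thus each point and each form keeps its 45 edges, and cannot gain another. By (2),

$$\sum_{s\in S}\beta_sK_{is}K_{i's}=0$$

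whenever $i$ is a point or form and $i'$ is any other row.

Tied pairs have no helper, so Lemma D.1 shows that $\beta$ vanishes on all columns. The same equation, applied to a pair with a helper, then shows that $\beta$ vanishes on that helper.

Finally, suppose that $\beta_{s_0}\ne0$ in some unit. Then $t_1$ gains edges to $t_2$ and $t_3$, while keeping its 44 edges to free and pad vertices. Its degree is then at least 46, a contradiction. Hence $\beta=0$ and $K'=K$. ∎
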